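# Optimal private rates for zero-sum games from entropic equilibria

Claude

*Autonomous unpublished manuscript*

**Abstract.** Private synthetic data generation and worst-group risk minimization are zero-sum games in which each player mixes over a very large number $d$ of actions. For smooth convex-concave losses and $n$ records, the best known $(\varepsilon,\delta)$-private algorithms have a duality gap that decays as $(n\varepsilon)^{-1/3}$, while the lower bound decays as $(n\varepsilon)^{-1/2}$. We close this gap. Our algorithm draws actions from a short sequence of entropy-regularized equilibria and evaluates $O(n\log n)$ gradients. When $\log(1/\delta)=O(\log d)$, its expected gap is $O\big(\log^{3/4}d\,\log^{1/4}(1/\delta)/\sqrt{n\varepsilon}\big)$, which is optimal up to a constant in high dimension. We also determine the high-dimensional rates for matrix games under pure privacy. Playing one action from an approximate equilibrium costs $\Theta(\log d/\sqrt{n\varepsilon})$, whereas publishing the strategies costs $\Theta\big((\log^2 d/(n\varepsilon))^{1/3}\big)$.

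## 1 Introduction

Learning from sensitive data often takes the form of a game. A synthetic dataset must withstand the worst of many queries, and a robust predictor must do well on the worst of many groups. In both cases the players use mixed strategies, and the number of actions $d$ may far exceed the number of records $n$. Useful guarantees must then depend on $d$ only through its logarithm.

With one player and a linear loss, the exponential mechanism (McSherry and Talwar, 2007) gives such a guarantee by sampling from a Gibbs distribution. With two players, each Gibbs distribution depends on the opponent's strategy, which itself depends on the data. The usual remedy is to run multiplicative weights and replace each iterate by a few sampled actions. This works for bilinear losses, where sampled actions give unbiased gradients. For nonlinear losses the gradients are biased, and the additional samples needed to reduce the bias consume privacy.

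To our knowledge, the best results for nonlinear losses are those of González, Guzmán and Paquette (2024). Omitting factors that depend on $\delta$, they obtain the duality gap
$$\sqrt{\log d/n}+\big(\log^{3/2}d/(n\varepsilon)\big)^{1/3}$$
for convex-concave losses with Lipschitz gradients. If the second derivatives are also Lipschitz, they reduce the last term to $\log d/\sqrt{n\varepsilon}$. The lower bound inherited from query release is $\log^{3/4}d/\sqrt{n\varepsilon}$. This leaves open the exponent of $n$ for smooth losses, and the dependence on $d$ even under the stronger assumption.

**Contributions.** We sample actions from entropy-regularized equilibria. The privacy loss of such a sample has a standard deviation much smaller than its range, which has the following consequences.

- One action per player can be released under pure privacy, and its law is an $O(\log d/\sqrt{n\varepsilon})$-equilibrium (Theorem 1).
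- Under approximate privacy, drawing many actions from $\lceil\log d\rceil$ equilibria attains the rate $\log^{3/4}d/\sqrt{n\varepsilon}$ with Lipschitz gradients only (Theorem 2). This improves both upper bounds above, with a nearly linear number of gradient evaluations.
- Both rates are optimal in high dimension, including the dependence on $\delta$ (Theorem 3). Publishing whole strategies under pure privacy forces the exponent $1/3$ (Theorem 4).

## 2 Related work

**Private saddle-point problems.** In Euclidean geometry, optimal rates are known for the weak gap (Boob and Guzmán, 2024) and, up to logarithms, for the strong gap (Bassily et al., 2023). They grow polynomially with the dimension. Logarithmic dependence for bilinear problems goes back to private multiplicative weights (Hardt and Rothblum, 2010) and private equilibrium computation (Hsu et al., 2013). González et al. (2024) treat nonlinear losses by extending Maurey's sparsification lemma to gradients. Our Lemma 2 is a version of their extension.

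**Entropy-regularized equilibria.** These are the logit equilibria of McKelvey and Palfrey (1995). Domingo-Enrich et al. (2020) prove their uniqueness in continuous zero-sum games, following Rosen (1965), by cancelling the payoff terms so that a symmetrized relative entropy remains. Our Lemma 1 applies that calculation to two different games. Stability of regularized saddle points in norm is well known (Zhang et al., 2021). We need to control likelihood ratios as well. Our outer loop is a sampled entropic proximal-point method (see Nemirovski, 2004).

**Lower bounds and private sampling.** Theorem 3 builds on fingerprinting for query release (Bun et al., 2014), the exponential tilts and tensor queries of Lyu and Talwar (2025), and the group-privacy argument of Steinke and Ullman (2016). Those works require the released answers to be accurate. We require accuracy only of the law of one synthetic record. Raskhodnikova et al. (2021) study this kind of requirement in total variation.

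## 3 Problem setup and sampling algorithms

**Notation.** Let $d\ge3$, let $\Delta$ be the probability simplex in $\mathbb R^d$, and let $\mathcal Z=\Delta\times\Delta$. A point $z=(x,y)\in\mathcal Z$ has two *blocks*. For $a\in\mathbb R^{2d}$, let $\sigma(a)\in\mathcal Z$ be the vector $(e^{-a_i})_i$ normalized within each block. The relative entropy $\mathrm{KL}(z\|z')$ is summed over the blocks, so Pinsker's inequality reads $\mathrm{KL}(z\|z')\ge\frac14\|z-z'\|_1^2$. The letters $c,C$ denote positive absolute constants.

### 3.1 Games defined by private data

A dataset $S$ consists of $n$ independent records with unknown law $P$. Each record $\xi$ defines a loss $f(x,y;\xi)$, which the first player minimizes and the second maximizes. Write $G(z;\xi)=(\nabla_xf,-\nabla_yf)$. Subscripts $P$ and $S$ denote population and empirical averages over $\xi$.

**Definition 1.** An algorithm $\mathcal A$ is $(\varepsilon,\delta)$-private if $\Pr(\mathcal A(S)\in B)\le e^\varepsilon\Pr(\mathcal A(S')\in B)+\delta$ for all events $B$ and all datasets $S,S'$ that differ in one record. Privacy is *pure* if $\delta=0$. Throughout, $0<\varepsilon\le1$.

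**Assumption 1.** Each $f(\cdot\,;\xi)$ is differentiable, convex in $x$ and concave in $y$. For all $z,z'\in\mathcal Z$,
$$\|G(z;\xi)\|_\infty\le1,\qquad\|G(z;\xi)-G(z';\xi)\|_\infty\le\|z-z'\|_1 .$$

Other constants are handled by rescaling $f$. Polytopes with at most $d$ vertices, such as $\ell_1$ balls, are handled by writing points as mixtures of vertices. A *matrix game* is the case $f=x^\top A(\xi)y$ with entries in $[-1,1]$.

Convexity and concavity give
$$f(x,y';\xi)-f(x',y;\xi)\le\langle G(z;\xi),z-z'\rangle.\tag{1}$$
Adding (1) to its counterpart with $z$ and $z'$ exchanged shows that $G$ is *monotone*: $\langle G(z;\xi)-G(z';\xi),z-z'\rangle\ge0$.

**Two measures of error.** The duality gap is
$$\mathrm{Gap}(x,y)=\max_{y'}f_P(x,y')-\min_{x'}f_P(x',y).$$
It is convex, $1$-Lipschitz for $\|\cdot\|_1$, and takes values in $[0,4]$. For an output $\hat z\in\mathcal Z$, we consider the *expected gap* $\mathbb E\,\mathrm{Gap}(\hat z)$, also called the strong gap, and the *gap in law* $\mathrm{Gap}(\mathbb E\hat z)$. Expectations are over both the data and the algorithm.

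The gap in law is the smaller of the two. It is the relevant error when each player needs to play only one action, since $\mathbb E\hat z$ is then the pair of mixed strategies actually being played. For matrix games it coincides with the weak gap.

### 3.2 Sampling from entropic equilibria

An *entropic equilibrium* of a map $H:\mathcal Z\to\mathbb R^{2d}$ is a solution of $z=\sigma(H(z))$. For continuous $H$, one exists by Brouwer's theorem. For monotone Lipschitz $H$, it is unique by Lemma 1 below. A *draw* from $z=(x,y)$ is a vertex $(e_I,e_J)$ of $\mathcal Z$, where $I\sim x$ and $J\sim y$ are independent.

> **Algorithm 1: Equilibrium sampling.**
> **Input:** dataset $S$, inverse temperature $\eta$.
> 1. Solve $z=\sigma(\eta G_S(z))$.
> 2. **Return** one draw from $z$.

A single vertex usually has a large gap, even if its law is an equilibrium. To publish good strategies we draw many vertices, in several stages.

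> **Algorithm 2: Proximal equilibrium sampling.**
> **Input:** disjoint batches $S_1,\dots,S_R$ of size $b$, step $\eta$, number of draws $m$.
> 1. Set $a_1=0$.
> 2. For $k=1,\dots,R$:
>    - solve $z_k=\sigma\big(a_k+\eta G_{S_k}(z_k)\big)$;
>    - let $w_k$ be the average of $m$ independent draws from $z_k$;
>    - set $a_{k+1}=a_k+\eta G_{S_k}(w_k)$.
> 3. **Return** $\hat z=\frac1R\sum_kw_k$.

The stored gradient is evaluated at $w_k$ rather than at $z_k$. Consequently, once the draws are fixed, the influence of a record does not grow from stage to stage.

## 4 Privacy and accuracy analysis

### 4.1 One action under pure privacy

Both upper bounds rest on the following estimate, proved in Appendix A.

**Lemma 1.** Let $H'$ be monotone and $\eta$-Lipschitz from $\ell_1$ to $\ell_\infty$, with $\eta\ge1$. Suppose that $\sup_z\|H(z)-H'(z)\|_\infty\le s$. Then entropic equilibria $z$ of $H$ and $z'$ of $H'$ satisfy
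$$\|z-z'\|_1\le2s,\qquad\mathrm{KL}(z\|z')+\mathrm{KL}(z'\|z)\le2s^2,\qquad\|\log z-\log z'\|_\infty\le6\eta s .$$

**Theorem 1.** Suppose that Assumption 1 holds and $n\varepsilon\ge24$. Algorithm 1 with $\eta=\sqrt{n\varepsilon/24}$ is $(\varepsilon,0)$-private, and
$$\mathrm{Gap}(\mathbb E\hat z)\le\frac{15\log d}{\sqrt{n\varepsilon}} .$$

The proof is in Appendix C. The privacy loss is of order $\eta^2/n$, against $\eta/n$ for the exponential mechanism. The extra factor arises because a record moves the equilibrium, which in turn moves the score of every action.

### 4.2 Whole strategies under approximate privacy

The next theorem is our main result.

**Theorem 2.** Suppose that Assumption 1 holds, $n\ge3$ and $0<\delta\le1/n$. Write $\Lambda=\log(1/\delta)$ and run Algorithm 2 with
$$R=\lceil\log d\rceil,\qquad b=\lfloor n/R\rfloor,\qquad\eta^2=\frac{b\varepsilon}{48(\sqrt{R\Lambda}+\Lambda)},\qquad m=\lceil\eta^2\rceil .$$
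If $\eta<1$, return the uniform strategies instead. This algorithm is $(\varepsilon,\delta)$-private, and
$$\mathbb E\,\mathrm{Gap}(\hat z)\le C\left(\frac{\sqrt\Lambda\,\log^{3/2}d+\Lambda\log d}{n\varepsilon}\right)^{1/2}.$$

The proof is in Appendix D. The bound concerns the population gap. The statistical term $\sqrt{\log d/n}$ is absorbed because $\varepsilon\le1$.

By Lemma 1, the privacy loss of a draw has range $O(\eta s)$ but standard deviation $O(s)$. Thus $\eta^2$ draws cost about as much as one, up to factors depending on $\delta$, and they suffice to make the bias of the gradients $O(1/\eta)$. A composition bound based only on the range would lose a factor $\eta$.

The equilibria need not be computed exactly, as we show in Appendix E.

**Proposition 1.** Suppose that $\log d\le n$, since otherwise both bounds are vacuous. Algorithms 1 and 2 can be implemented with an expected number $O(n\log n)$ of evaluations of $G(\cdot\,;\xi)$, and $O(d)$ further operations per evaluation. The privacy parameters at most double, and the errors increase by $O(1/n)$.

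### 4.3 Optimality of the rates

In the next two theorems, $n_0$ is an absolute constant.

**Theorem 3.** Let $n_0\le n\le d^{c}$ and $0\le\delta\le n^{-2}$. There is a matrix game for which every $(\varepsilon,\delta)$-private algorithm satisfies
$$\sup_P\mathrm{Gap}(\mathbb E\hat z)\ge c\min\left\{1,\left(\frac{\log^{3/2}d\,\sqrt{\min\{\log(1/\delta),\log d\}}}{n\varepsilon}\right)^{1/2}\right\}.$$

**Theorem 4.** Let $n_0\le n\le d^{c}$. Under $(\varepsilon,0)$-privacy, the optimal worst-case expected gap for matrix games is
$$\Theta\big(\min\{1,(\log^2d/(n\varepsilon))^{1/3}\}\big).$$

The proofs are in Appendices F and G. For $n_0\le n\le d^c$, the four theorems give the following optimal rates, each truncated at $1$.

| | Gap in law | Expected gap |
|---|---|---|
| $\delta=0$ | $\dfrac{\log d}{\sqrt{n\varepsilon}}$ | $\Big(\dfrac{\log^2d}{n\varepsilon}\Big)^{1/3}$ (matrix games) |
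| $d^{-O(1)}\le\delta\le n^{-2}$ | $\dfrac{\log^{3/4}d\,\log^{1/4}(1/\delta)}{\sqrt{n\varepsilon}}$ | $\dfrac{\log^{3/4}d\,\log^{1/4}(1/\delta)}{\sqrt{n\varepsilon}}$ |

The three unmarked entries hold both for matrix games and for the full class in Assumption 1. Theorem 4 shows that the exponent $1/2$ in Theorem 2 requires $\delta>0$.

## 5 Conclusions and future work

We have determined the optimal rate for private smooth saddle-point problems over high-dimensional simplices. Under approximate privacy, nonlinear losses are no harder than bilinear ones, and publishing strategies is no harder than playing one action. Under pure privacy, playing and publishing have different exponents.

Three questions remain. We have not determined the expected gap when $\delta$ is positive but smaller than every inverse polynomial in $d$. The upper bound in Theorem 4 covers matrix games only. Finally, when the players have very different numbers of actions, our bounds use the larger number and may be improvable.

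## Broader impact

These methods reduce the amount of data needed for a given level of privacy. The analysis assumes exact arithmetic and an unobserved running time, and a deployment would have to address both.

## A Proof of Lemma 1

The vectors $\log z$ and $-H(z)$ differ by a constant on each block, and $z-z'$ sums to zero on each block. Hence
$$\begin{aligned}\mathrm{KL}(z\|z')+\mathrm{KL}(z'\|z)&=\langle\log z-\log z',z-z'\rangle\\&=-\langle H(z)-H'(z),z-z'\rangle-\langle H'(z)-H'(z'),z-z'\rangle\\&\le s\|z-z'\|_1,\end{aligned}$$
by monotonicity of $H'$. The left side is at least $\frac12\|z-z'\|_1^2$, which gives the first two bounds.

For the third, note that $\|\log\sigma(a)-\log\sigma(a')\|_\infty\le2\|a-a'\|_\infty$ and
$$\|H(z)-H'(z')\|_\infty\le s+\eta\|z-z'\|_1\le3\eta s.\qquad\square$$

## B Regret vectors, sparsification and generalization

For a coordinate $i$ in block $B\subset[2d]$, define
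$$r_i(z;\xi)=\sum_{j\in B}z_jG_j(z;\xi)-G_i(z;\xi).$$
By Assumption 1, $|r_i|\le2$ and $r_i$ is $3$-Lipschitz in $z$. Also $\sum_{i\in B}z_ir_i(z;\xi)=0$. We write $r^P$ and $r^S$ for the averages over records.

The right side of (1) equals $\langle r(z;\xi),z'\rangle$. Together with Jensen's inequality, this shows that any probability measure $\pi$ on $\mathcal Z$ with mean $\bar z$ satisfies
$$\mathrm{Gap}(\bar z)\le2\max_{i\in[2d]}\int r_i^P\,d\pi.\tag{2}$$

**Lemma 2.** Let $f$ be a fixed loss satisfying Assumption 1, with regret vector $r$. Let $w$ be the average of $m$ independent draws from $z$. Then, for every $i$ and every $|\lambda|\le\sqrt m$,
$$\mathbb E\exp\big(\lambda(r_i(w)-r_i(z))\big)\le e^{38}.$$

*Proof.* Let $\psi$ have a gradient that is $1$-Lipschitz from $\ell_1$ to $\ell_\infty$. If $v_1,\dots,v_m$ are the draws, the points $z+\frac1m\sum_{l\le j}(v_l-z)$ form a martingale in $\mathcal Z$ with increments of norm at most $4/m$. A first-order expansion at each step gives
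$$|\mathbb E\psi(w)-\psi(z)|\le m\cdot\tfrac12(4/m)^2=8/m.$$

Take $i$ in the first block and $t=m^{-1/2}$. The last bound applies to $f$ and to $f_t(x,y)=f((1-t)x+te_i,y)$. By smoothness, $(f-f_t)/t$ is within $2t$ of $r_i$ everywhere on $\mathcal Z$. Therefore
$$|\mathbb Er_i(w)-r_i(z)|\le4t+\frac{16}{tm}=\frac{20}{\sqrt m}.$$
The second block is treated in the same way, with $-f$ in place of $f$.

Changing one draw changes $r_i(w)$ by at most $12/m$. The bounded-differences inequality gives $\mathbb E\,e^{\lambda(r_i(w)-\mathbb Er_i(w))}\le e^{18\lambda^2/m}$, and the claim follows. $\square$

We use the following known result without proof.

**Lemma 3** (Bousquet and Elisseeff, 2002; Bousquet et al., 2020). Let $S$ consist of $b$ independent records with law $P$, and let $\phi(z;\xi)$ take values in an interval of length $M$. Let $z(S)$ be deterministic. Suppose that replacing one record changes $\phi(z(S);\xi)$ by at most $\gamma$, for every $\xi$. Then $Y=\phi_P(z(S))-\phi_S(z(S))$ satisfies $\mathbb EY\le\gamma$ and, for all $t\ge1$,
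$$\Pr\Big(Y>C\big(\gamma t\log(eb)+M\sqrt{t/b}\big)\Big)\le e^{-t}.$$

## C Proof of Theorem 1

Replacing one record changes $\eta G_S$ by at most $s=2\eta/n$. By Lemma 1, the log-probability of any pair of actions changes by at most $12\eta s=24\eta^2/n=\varepsilon$. This proves privacy.

For $i$ in block $B$, the equilibrium equation gives
$$\eta\,r_i^S(z)=\log z_i-\sum_{j\in B}z_j\log z_j\le\log d .$$
Replacing a record moves $z$ by at most $2s$, so Lemma 3 applies to $r_i$ with $\gamma=12\eta/n$. Thus $\mathbb Er_i^P(z)\le\log d/\eta+12\eta/n$. Since $\mathbb E\hat z=\mathbb Ez$, applying (2) to the law of $z$ yields
$$\mathrm{Gap}(\mathbb E\hat z)\le\frac{2\log d+\varepsilon}{\eta}\le\frac{15\log d}{\sqrt{n\varepsilon}}.\qquad\square$$

## D Proof of Theorem 2

If $\eta<1$, the output ignores the data, and the claimed bound exceeds $4$ for a suitable $C$. Assume from now on that $\eta\ge1$. Then $m\le2\eta^2$ and $b\ge n/(2R)$.

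### D.1 Privacy

We show that the whole sequence of $Rm$ draws is private by bounding an exponential moment of its privacy loss, as in Abadi et al. (2016).

Fix neighboring datasets $S,S'$ and fix the draws made before stage $k$. Stage $k$ uses the map
$$z\mapsto\eta\sum_{l<k}G_{S_l}(w_l)+\eta G_{S_k}(z),$$
which is monotone and $\eta$-Lipschitz. The changed record belongs to at most one batch, so the maps for $S$ and $S'$ differ by at most $s=2\eta/b$.

Let $\ell$ be the log-likelihood ratio of the next draw under $S$ against $S'$. Expectations below are under $S$, conditionally on all earlier draws. Lemma 1 gives
$$|\ell|\le12\eta s,\qquad\mathbb E\ell\le2s^2,\qquad\mathbb E\big[\ell(1-e^{-\ell})\big]\le2s^2,$$
where the last expectation is the symmetrized relative entropy.

Set $\lambda=2\Lambda/\varepsilon\ge1$. By the choice of $\eta$,
$$|\lambda\ell|\le\frac{48\Lambda\eta^2}{b\varepsilon}\le1 .$$
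Since $u(1-e^{-u})\ge u^2/2$ for $|u|\le1$, we have $\mathbb E\ell^2\le4s^2$. Since $e^u\le1+u+u^2$ on the same interval,
$$\mathbb Ee^{\lambda\ell}\le1+2\lambda s^2+4\lambda^2s^2\le e^{6\lambda^2s^2}.$$
By iterated conditioning, the total privacy loss $L$ satisfies
$$\log\mathbb Ee^{\lambda L}\le6Rm\lambda^2s^2\le\frac{192R\Lambda^2\eta^4}{b^2\varepsilon^2}\le\Lambda .$$
Therefore $\Pr(L>\varepsilon)\le e^{\Lambda-\lambda\varepsilon}=\delta$, which implies $(\varepsilon,\delta)$-privacy.

### D.2 Empirical regret

Fix a block $B$ and define
$$W_{k,i}=\exp\Big(\eta\sum_{l\le k}r_i^{S_l}(w_l)\Big),\qquad W_k=\sum_{i\in B}W_{k,i}.$$
On $B$, the vectors $r$ and $-G$ differ by a constant. The equation defining $z_k$ can therefore be written as
$$\frac{W_{k-1,i}}{W_{k-1}}=N_k\,z_{k,i}\,e^{-\eta r_i^{S_k}(z_k)},\qquad i\in B,$$
for some $N_k>0$. Sum over $i\in B$. Since $\sum_{i\in B}z_{k,i}r_i^{S_k}(z_k)=0$, Jensen's inequality gives $N_k\le1$. It follows that
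$$\frac{W_k}{W_{k-1}}\le\sum_{i\in B}z_{k,i}\exp\Big(\eta\big(r_i^{S_k}(w_k)-r_i^{S_k}(z_k)\big)\Big).$$

Condition on $S_k$ and on the earlier stages. As $\eta\le\sqrt m$, Lemma 2 bounds the expectation of the right side by $e^{38}$. Hence $\mathbb EW_R\le de^{38R}$. Adding the two blocks and applying Jensen's inequality gives
$$\mathbb E\max_i\sum_kr_i^{S_k}(w_k)\le\frac{\log(2d)+38R}{\eta}.\tag{3}$$

### D.3 Population regret

Decompose
$$r_i^P(w_k)-r_i^{S_k}(w_k)=\big[r_i^P(w_k)-r_i^P(z_k)\big]+\big[r_i^P(z_k)-r_i^{S_k}(z_k)\big]+\big[r_i^{S_k}(z_k)-r_i^{S_k}(w_k)\big].$$
We claim that each bracket, denoted $X_{k,i}$, satisfies
$$\mathbb E\big[e^{c\eta X_{k,i}}\mid\text{stages }1,\dots,k-1\big]\le C.\tag{4}$$

For the first and third brackets, condition also on $S_k$ and apply Lemma 2 to $f_P$ and $f_{S_k}$ respectively.

For the second, the conditioning fixes $a_k$, and $S_k$ is a fresh sample. By Lemma 1, replacing a record of $S_k$ moves $z_k$ by at most $4\eta/b$. Lemma 3 thus applies with $M=4$ and $\gamma=12\eta/b$. Because $\eta^2/b\le1/(48\Lambda)$ and $\Lambda\ge\log n$, it gives $\Pr(\eta X_{k,i}>Ct)\le e^{-t}$ for all $t\ge1$. This proves (4).

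Iterating (4) gives $\mathbb E\sum_i\exp(c\eta\sum_kX_{k,i})\le2dC^R$. Hence, for each of the three brackets,
$$\mathbb E\max_i\sum_kX_{k,i}\le\frac{C(\log d+R)}\eta .$$
Combine these bounds with (3), and apply (2) to the uniform measure on $w_1,\dots,w_R$:
$$\mathbb E\,\mathrm{Gap}(\hat z)\le\frac{C(\log d+R)}{\eta R}\le\frac{2C}\eta .$$
Substituting the value of $\eta$ completes the proof. $\square$

## E Proof of Proposition 1

Each subproblem asks for the entropic equilibrium $z$ of $H=a+\eta G_S$, where $S$ has size $b\ge\eta^2$. For Algorithm 1, put $b=n$ and $R=m=1$. We use variance reduction (Palaniappan and Bach, 2016; Carmon et al., 2019).

**One epoch.** Let $\theta=1/(512\eta^2)$. Starting from an anchor $u=\bar u$, repeat the following update $\lceil4/\theta\rceil$ times, with $\xi$ drawn uniformly from $S$ each time:
$$\hat H=H(\bar u)+\eta\big(G(u;\xi)-G(\bar u;\xi)\big),\qquad u^+=\sigma\big(\theta\hat H-(1-\theta)\log u\big).$$
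The first anchor is uniform, and the last iterate of an epoch is the next anchor. An epoch uses $O(b)$ gradients.

Let $V(u)=\mathrm{KL}(z\|u)$ and $D=\hat H-H(z)$. Up to block constants,
$$\log u^+-(1-\theta)\log u-\theta\log z=-\theta D.$$
Taking the inner product with $u^+-z$ gives
$$V(u^+)-(1-\theta)V(u)+(1-\theta)\mathrm{KL}(u^+\|u)+\theta\,\mathrm{KL}(u^+\|z)=-\theta\langle D,u^+-z\rangle .$$
By the inequalities of Pinsker and Young,
$$V(u^+)\le(1-\theta)V(u)-\theta\langle D,u-z\rangle+2\theta^2\|D\|_\infty^2 .$$
The conditional mean of $D$ is $H(u)-H(z)$, so the middle term has nonpositive mean. Moreover,
$$\|D\|_\infty^2\le\eta^2\big(2\|\bar u-z\|_1+\|u-z\|_1\big)^2\le\eta^2\big(32V(\bar u)+8V(u)\big).$$
Thus $\mathbb EV(u^+)\le(1-\theta/2)V(u)+\theta V(\bar u)/8$. An epoch multiplies $\mathbb EV$ by at most $e^{-2}+1/4<1/2$, and initially $V\le2\log d$.

**Stopping rule.** Let $\tau=\varepsilon/(12\eta Rmn)$. After each epoch, compute $\tilde z=\sigma(H(\bar u))$, and stop if $\|H(\tilde z)-H(\bar u)\|_\infty\le\tau$.

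Lemma 1 for constant maps gives $\|\tilde z-z\|_1\le2\eta\|\bar u-z\|_1$. The test therefore succeeds once $3\eta^2\|\bar u-z\|_1\le\tau$. Since $1/\tau$, $\eta$ and $\log d$ are at most polynomial in $n$, Markov's inequality bounds the expected number of epochs by $O(\log n)$.

**Effect on the output.** At termination, $\tilde z$ is the entropic equilibrium of $H(\cdot)+H(\bar u)-H(\tilde z)$. Lemma 1 gives $\|\log\tilde z-\log z\|_\infty\le6\eta\tau$. Drawing from $\tilde z$ instead of $z$ therefore changes the probability of any sequence of $Rm$ draws by a factor in $[e^{-\varepsilon/n},e^{\varepsilon/n}]$. The claims on privacy and accuracy follow. $\square$

## F Proof of Theorem 3

### F.1 The game

Set
$$k=\lfloor\tfrac14\log_2d\rfloor,\qquad g=\min\{\log(1/\delta),10^{-4}k\},\qquad t=\lfloor\sqrt{k/g}/100\rfloor\ge1 .$$
For $c$ small enough, the hypotheses give $g\ge2\log n$. Let $h\ge1$ be the smallest power of two such that $M:=kht\ge8\varepsilon n/g$. Let $W$ be a symmetric $h\times h$ Hadamard matrix.

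A *slot* is a pair $s=(p,j)\in[k]\times[h]$. Both records and rows are pairs $(s,v)$ with $v\in\{\pm1\}^k$. Columns are the queries
$$q_{\rho,a,l}\big((p,j),v\big)=\rho_pW_{aj}v_l,\qquad\rho\in\{\pm1\}^k,\ a\in[h],\ l\in[k].$$
There are $kh2^k\le d$ rows and as many columns. We pad to $d$ with duplicates.

The entry of $A(\xi)$ in row $\zeta$ and column $q$ is $(q(\zeta)-q(\xi))/2$. The strategy $x=P$ has population loss zero against every column. Writing $q(x)$ for the mean of $q$ under $x$, we obtain
$$\mathrm{Gap}(x,y)\ge\tfrac12\max_q\big(q(x)-q(P)\big).\tag{5}$$

Suppose that a private algorithm has gap in law at most $\alpha$ for every $P$. Draw a row $(\hat s,\hat v)$ from its first output block. This row is also private.

We choose $P$ at random. Let $\theta\in\mathbb R^{k\times h\times k}$ have independent standard Laplace entries. Let $\omega=O\theta$, where $O$ applies the symmetric orthogonal matrix $W/\sqrt h$ to the middle index. For each slot $s$, draw $t$ independent *seeds* $v_{s,1},\dots,v_{s,t}\in\{\pm1\}^k$, whose coordinates are independent with means $\tanh\omega_{s,l}$. A record from $P$ is obtained by choosing one of the $M$ indices $(s,i)$ uniformly and returning $(s,v_{s,i})$.

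Define
$$U_{s,l}(\omega)=\mathbb E\big[\mathbf 1\{\hat s=s\}\hat v_l\mid\omega\big],\qquad Y_{s,i}=\langle\hat v,v_{s,i}-\tanh\omega_s\rangle .$$
Differentiating the probability mass function of the seeds gives
$$\operatorname{div}U(\omega)=\sum_{s,i}\mathbb E\big[\mathbf 1\{\hat s=s\}Y_{s,i}\mid\omega\big].\tag{6}$$

### F.2 Accuracy forces a large divergence

Let $D(\omega)=U(\omega)-\tanh(\omega)/(kh)$. Apply (5) to the mean output, fix a column, and average over the seeds. This gives
$$\sqrt h\sum_p\rho_p(OD)_{p,a,l}\le2\alpha\qquad\text{for all }\rho,a,l.$$
Maximizing over $\rho$ and summing over $(a,l)$ yields $\|OD\|_1\le2\alpha k\sqrt h$.

The divergence is invariant under orthogonal changes of coordinates, and $D$ and its first derivatives are bounded. Integration by parts against the Laplace density gives
$$\mathbb E\operatorname{div}D=\mathbb E\langle OD,\operatorname{sign}\theta\rangle\ge-2\alpha k\sqrt h .$$
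Each of the $k^2h$ entries of $\omega$ has mean zero and variance $2$. Since $\tanh'u\ge e^{-u^2}$, Jensen's inequality gives $\mathbb E\tanh'\omega_{s,l}\ge e^{-2}>1/8$. Therefore
$$\mathbb E\operatorname{div}U\ge k\big(\tfrac18-2\alpha\sqrt h\big).\tag{7}$$

### F.3 Privacy forces a small divergence

Condition on $\omega$. Put $\tau=2\sqrt{kg}$ and
$$\Phi_{s,i}=\mathbf 1\{\hat s=s\}(Y_{s,i}-\tau)_+\in[0,2k].$$
By (6), $\operatorname{div}U\le t\tau+\sum_{s,i}\mathbb E\Phi_{s,i}$.

Fix $(s,i)$, and let $N\sim\mathrm{Bin}(n,1/M)$ count the records that use this index. Replace the seed in these records by an independent copy and rerun the algorithm. Define $\Phi'_{s,i}$ from the new output and the *original* seed. The new output has the same law as the old one and is independent of the original seed. Hoeffding's inequality gives
$$\mathbb E\Phi'_{s,i}\le\Pr(\hat s=s)\int_\tau^\infty e^{-u^2/(2k)}du\le\Pr(\hat s=s)\,\frac k\tau\,e^{-2g}.$$

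Given the seeds, the copy and the indices, the two datasets differ in at most $N$ records. Group privacy applies with parameters $(N\varepsilon,Ne^{N\varepsilon}\delta)$. Let $N_0=2n/M+g$, so that $\varepsilon N_0\le2g$. Splitting according to whether $N\le N_0$,
$$\mathbb E\Phi_{s,i}\le e^{2g}\,\mathbb E\Phi'_{s,i}+2k\delta\,\mathbb E[Ne^{\varepsilon N}]+2k\Pr(N>N_0).$$

For $0\le\lambda\le1$, the binomial law satisfies $\mathbb E[Ne^{\lambda N}]\le\frac nMe^{1+2\lambda n/M}$. Taking $\lambda=\varepsilon$ and $\lambda=1$, and using $\delta\le e^{-g}$, we get
$$\delta\,\mathbb E[Ne^{\varepsilon N}]\le\frac nMe^{1-3g/4},\qquad\Pr(N>N_0)\le\frac nMe^{1-g}.$$
Sum over the $M$ seeds and use $g\ge2\log n$. For $n\ge n_0$,
$$\operatorname{div}U\le t\tau+\frac{tk}\tau+\frac{11k}{\sqrt n}\le3t\sqrt{kg}+\frac{11k}{\sqrt n}\le\frac k{16}.$$

Comparison with (7) gives $\alpha\ge1/(32\sqrt h)$. Finally, $t\ge\sqrt{k/g}/200$ implies
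$$h\le\max\big\{1,\ 3200\,\varepsilon n/(k^{3/2}g^{1/2})\big\},$$
which proves the theorem. $\square$

## G Proof of Theorem 4

### G.1 Upper bound

This is the argument of Blum et al. (2008), applied to the sparse strategies of Lipton and Young (1994). We may assume that $n\varepsilon\ge\log^2d$.

There are at most $d^{2m}$ averages of $m$ vertices of $\mathcal Z$. Sampling from an empirical equilibrium and applying Hoeffding's inequality shows that one of them has empirical gap $O(\sqrt{\log d/m})$.

Replacing a record changes the empirical gap by at most $4/n$. The exponential mechanism over these averages is therefore $(\varepsilon,0)$-private with expected excess empirical gap $O(m\log d/(n\varepsilon))$.

The population and empirical gaps differ by at most $2\max_{i,j}|(A_S-A_P)_{ij}|$, whose mean is $O(\sqrt{\log d/n})$. Choosing $m=\lceil(n\varepsilon)^{2/3}/\log^{1/3}d\rceil$ gives the bound.

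### G.2 Lower bound

We use a packing argument (Hardt and Talwar, 2010). Set
$$k=\lfloor(\log d)/10\rfloor\ge2,\qquad h=\lfloor(8\varepsilon n/k^2)^{2/3}\rfloor+1,\qquad m=kh,\qquad M=\lceil4e^{2k}\rceil .$$

**Columns.** We claim that there are $q_1,\dots,q_d\in\{\pm1\}^m$ such that
$$\max_j\langle q_j,u\rangle\ge\frac{\|u\|_1}{4\sqrt h}\qquad\text{for all }u\in\mathbb R^m.\tag{8}$$
This is a standard property of random sign polytopes (Litvak et al., 2005), and we include a short proof.

Fix $u$ and split it into $k$ pieces $u_p$ of length $h$. For uniform signs, the Paley–Zygmund inequality and symmetry show that piece $p$ contributes at least $\frac12\|u_p\|_2\ge\|u_p\|_1/(2\sqrt h)$ with probability at least $3/32$. Hence $\langle q,u\rangle\ge\|u\|_1/(2\sqrt h)$ with probability at least $11^{-k}$.

The unit $\ell_1$ sphere has a $1/(4\sqrt h)$-net of size at most $(9\sqrt h)^m$. Under our hypotheses, $(9\sqrt h)^m\exp(-d\,11^{-k})<1$. So $d$ independent sign vectors serve every net point with positive probability, and (8) follows by approximation.

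**The game.** Rows are pairs $(s,v)\in[m]\times[M]$. There are at most $d$ of them. We pad with duplicates, and merge duplicates in the algorithm's output. A record is either a blank $\bot$ or a word in $[M]^m$. With $\bar q_j$ the mean entry of $q_j$, let
$$A(\xi)_{(s,v),j}=\tfrac13\big(q_j(s)-\bar q_j+\mathbf 1\{\xi\ne\bot,\ v\ne\xi_s\}\big).$$

For a word $\omega$, let $P_\omega$ put mass $1/\sqrt h$ on $\omega$ and the rest on $\bot$. Let $x_\omega$ be uniform on the rows $(s,\omega_s)$. Under $P_\omega$, this strategy has loss zero against every column.

Consider any $x$. Let $\pi$ be its marginal on $[m]$, and let $\kappa$ be its mass on rows with $v\ne\omega_s$. Then $\|x-x_\omega\|_1\le\|\pi-\mathbf 1/m\|_1+2\kappa$. By (8),
$$\mathrm{Gap}(x,y)\ge\frac13\left(\frac{\|\pi-\mathbf 1/m\|_1}{4\sqrt h}+\frac\kappa{\sqrt h}\right)\ge\frac{\|x-x_\omega\|_1}{12\sqrt h}.$$

**Packing.** Suppose that an $(\varepsilon,0)$-private algorithm has expected gap at most $1/(96\sqrt h)$ under every $P_\omega$. By Markov's inequality, each of the following events has probability at least $3/4$:

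- the output lies in $B_\omega=\{(x,y):\|x-x_\omega\|_1<1/2\}$;
- at most $4n/\sqrt h$ records are not blank.

Both hold with probability at least $1/2$. By group privacy, the output on the all-blank dataset lies in $B_\omega$ with probability at least $\frac12e^{-4\varepsilon n/\sqrt h}$.

A greedy construction gives at least $M^m/(2^mM^{m/2})\ge e^{km}$ words at pairwise Hamming distance at least $m/2$. Their sets $B_\omega$ are disjoint. Therefore $k^2h\le\log2+4\varepsilon n/\sqrt h$, which implies $k^2h^{3/2}\le8\varepsilon n$ and contradicts the choice of $h$.

The worst-case expected gap thus exceeds $1/(96\sqrt h)$, which is of order $\min\{1,(\log^2d/(n\varepsilon))^{1/3}\}$. $\square$
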